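# Consensus-Based Optimization on Hypersurfaces: Global Convergence and the Sharp Noise Window

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global convergence of the consensus-based optimization model of Fornasier, Huang, Pareschi and Sünnen on every closed connected hypersurface of $\mathbb R^d$, and on every closed connected submanifold. The cost is only assumed Lipschitz, with a unique minimizer. For any drift $\lambda$, any noise $\sigma$ and any initial law other than a Dirac mass, the mean-field consensus point eventually stays in a small neighborhood of the minimizer, provided the weight parameter $\alpha$ is large. We then determine when a single $\alpha$ concentrates *all* non-Dirac solutions near the minimizer. On a hypersurface this happens if and only if $(d-3)\sigma^2\le 2\lambda\le(d-2)\sigma^2$, whatever the topology, the curvature and the cost. For the particle system we obtain guarantees with polynomially many particles, uniformly in large $\alpha$.

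## 1 Introduction

Many derivative-free methods of global optimization let a population of agents explore the search space while sharing the values they have seen. Such metaheuristics are easy to run and hard to analyze. Their typical failure is premature convergence, in which the population collapses at a point that is not a minimizer. Consensus-Based Optimization (CBO), developed in Refs. [2, 17], is simple enough to have a closed mean-field equation, so one can ask exactly when this failure occurs.

In Euclidean space, Ref. [7] shows that the mean-field law reaches any prescribed accuracy at a finite time. It requires that $2\lambda>d\sigma^2$, that the minimizer lie in the initial support, and that $\alpha$ be large depending on the initial law. The support condition can be removed by the positivity results of Refs. [9, 18]. Large time results are also available for modified schemes, see, e.g., Refs. [1, 4].

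The present work concerns the constrained problem
$$v^*\in\arg\min_{v\in\Gamma}\mathcal E(v),$$
where $\Gamma\subset\mathbb R^d$ is a smooth compact connected submanifold without boundary, of dimension $n\ge1$. We denote by $P(v)$ the orthogonal projection onto $T_v\Gamma$ and by $\mathbf H(v)=\Delta_\Gamma v$ the mean curvature vector.

**Example 1.1.** This setting includes

- hypersurfaces with signed distance function $\gamma$, for which $n=d-1$, $P=I-\nabla\gamma\nabla\gamma^T$ and $\mathbf H=-\Delta\gamma\,\nabla\gamma$;
- rotation groups, Grassmannians and, by Nash's embedding theorem, all closed connected Riemannian manifolds.

Fornasier, Huang, Pareschi and Sünnen [5] introduced the particle system
$$dV^i_t=-\lambda P(V^i_t)(V^i_t-m^N_t)\,dt+\sigma|V^i_t-m^N_t|P(V^i_t)\,dB^i_t+\frac{\sigma^2}2|V^i_t-m^N_t|^2\,\mathbf H(V^i_t)\,dt. \tag{1.1}$$
Here the $B^i$ are independent Brownian motions in $\mathbb R^d$, $\rho^N_t=\frac1N\sum_{i=1}^N\delta_{V^i_t}$, and $m_t^N=v_{\alpha,\mathcal E}(\rho^N_t)$ is the consensus point, defined by
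$$v_{\alpha,\mathcal E}(\rho)=\frac{\int v\,w\,d\rho}{\int w\,d\rho},\qquad w=e^{-\alpha\mathcal E}.$$
For hypersurfaces they proved well-posedness and derived the mean-field PDE
$$\partial_t\rho_t=\lambda\nabla_\Gamma\cdot\big(P(v)(v-m_t)\rho_t\big)+\frac{\sigma^2}2\Delta_\Gamma\big(|v-m_t|^2\rho_t\big),\qquad m_t=v_{\alpha,\mathcal E}(\rho_t). \tag{1.2}$$
Its solution is the law of the process $\overline V_t$ obtained from (1.1) by replacing $m^N_t$ with $m_t$. The construction is the same in higher codimension, where invariance of $\Gamma$ follows from Itô's formula for $\operatorname{dist}(\cdot,\Gamma)^2$ and Gronwall's inequality.

Ref. [5] leaves open the convergence to minimizers on general hypersurfaces and compact manifolds. On the sphere it was proved in Ref. [6] for well-prepared data, with $\lambda/\sigma^2$ exponentially large in $\alpha$. That paper singles out data concentrated far from $v^*$ as beyond its method. Ref. [10] treats Stiefel manifolds. The recent intrinsic model of Ref. [11] allows general manifolds, but it is localized by cutoffs to a ball of radius less than half the injectivity radius.

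A general $\Gamma$ presents three obstacles. The drift is the gradient flow of $|v-m_t|^2$ on $\Gamma$, which can have many local minima even when $m_t=v^*$. (For noiseless consensus models, geometry does obstruct synchronization [16].) The point $m_t$ lies off $\Gamma$. Finally, every Dirac mass is stationary, and the noise vanishes at a point whose motion we cannot control.

The main results of this paper are the following. First, for all $\lambda,\sigma>0$ and every non-Dirac $\rho_0$, the consensus point stays close to $v^*$ for all large times once $\alpha$ is large (Theorem 4.1). Under quadratic growth of $\mathcal E$ the error is $O(\sqrt{\log\alpha/\alpha})$. Second, with $W_1$ the Wasserstein distance, the property
$$\lim_{\alpha\to\infty}\ \sup_{\rho_0\text{ non-Dirac}}\ \limsup_{t\to\infty}W_1(\rho_t,\delta_{v^*})=0 \tag{1.3}$$
holds **if and only if**
$$(n-2)\sigma^2\le2\lambda\le(n-1)\sigma^2 \tag{1.4}$$
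(Theorem 4.2). In (1.3) the parameter $\alpha$ is chosen before the initial law. A population that is arbitrarily concentrated at a wrong point therefore spreads out again and finds $v^*$. The window (1.4) is disjoint from the range $2\lambda>n\sigma^2$ of the usual variance estimates. Third, we obtain guarantees for (1.1) with polynomially many particles (Theorem 4.3), whereas the constants of the mean-field estimate in Ref. [5] grow at least exponentially in $\alpha$.

Let us explain the endpoints of (1.4). Near a frozen consensus point, the $p$-th moment of the distance to it contracts exactly when $0<p<2\lambda/\sigma^2+2-n$; compare the moment computation in Ref. [8]. Beyond the left endpoint some positive moment contracts. Beyond the right endpoint the first moment does. The first moment is decisive because the consensus point is an average, so the pull of the few particles that escape from a cluster is proportional to their mass.

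The paper is organized as follows. Section 2 shows that mass reaches every small ball, whatever the consensus point does. Section 3 gives a contraction and an expansion estimate. Section 4 combines them to prove the main results.

## 2 Propagation of mass

We work throughout under the following assumption.

**Assumption 2.1.** The function $\mathcal E:\Gamma\to\mathbb R$ is Lipschitz and has a unique minimizer $v^*$.

We normalize $\mathcal E(v^*)=0$, extend $\mathcal E$ to a Lipschitz function on $\mathbb R^d$, and set
$$\vartheta(s)=s+\max\{|v-v^*|:v\in\Gamma,\ \mathcal E(v)\le s\},\qquad \Omega(r)=\max\{\mathcal E(v):v\in\Gamma,\ |v-v^*|\le r\}.$$
Both functions tend to $0$ at $0$. We put
$$\kappa=2\lambda/\sigma^2$$
and measure time in units of $2/\sigma^2$. Then (1.2) reads
$$\frac d{dt}\langle\rho_t,\phi\rangle=\langle\rho_t,L_{m_t}\phi\rangle,\qquad L_m\phi=|v-m|^2\Delta_\Gamma\phi-\kappa(v-m)\cdot\nabla_\Gamma\phi. \tag{2.1}$$
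For $\phi$ defined on $\mathbb R^d$ one has $\nabla_\Gamma\phi=P\nabla\phi$ and $\Delta_\Gamma\phi=\operatorname{tr}(P\nabla^2\phi)+\mathbf H\cdot\nabla\phi$. We also use
$$L_m\phi=|v-m|^{\kappa+2}\,\nabla_\Gamma\cdot\big(|v-m|^{-\kappa}\nabla_\Gamma\phi\big), \tag{2.2}$$
$$|(I-P(v))(v-v')|\le C|v-v'|^2\qquad(v,v'\in\Gamma). \tag{2.3}$$

Constants $c,C>0$ and those in $O(\cdot)$ may depend on $\Gamma,\mathcal E,\kappa$ and on fixed exponents, but never on $\alpha$, $\rho_0$ or time. The same applies to the meaning of "large $\alpha$". We write $B(z,r)$ for open Euclidean balls, and
$$x_t=\langle\rho_t,v\rangle,\qquad S_t=\operatorname{Var}(\rho_t)=\langle\rho_t,|v-x_t|^2\rangle,\qquad a_t=m_t-x_t,\qquad Z_t=\langle\rho_t,w\rangle.$$

We begin with a form of the quantitative Laplace principle of Ref. [7].

**Lemma 2.1.** *If $\alpha$ is large and $\langle\rho,w\rangle\ge e^{-\alpha s}$, then $|v_{\alpha,\mathcal E}(\rho)-v^*|\le\vartheta(s+\alpha^{-1}\log\alpha)$.*

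*Proof.* The set $\{\mathcal E>s+\alpha^{-1}\log\alpha\}$ carries at most a fraction $1/\alpha$ of the measure $w\rho$. It contributes at most $\operatorname{diam}(\Gamma)/\alpha\le\alpha^{-1}\log\alpha$ to the weighted average of $|v-v^*|$. ∎

To bound mass from below we test with a bump function, as in Ref. [7]. Here the bump moves and shrinks, like the barriers of Krylov and Safonov [13], but only while the consensus point is outside its support.

**Lemma 2.2.** *There is $\bar r\in(0,1]$ with the following property. Let $z:[0,T]\to\Gamma$ and $r:[0,T]\to(0,\bar r]$ be Lipschitz, and set $b_t=(|m_t-z_t|/r_t-1)_+^2$. If $|\dot z|+|\dot r|\le Abr$, then*
$$\rho_T(B(z_T,r_T))\ge c\exp\Big(-CT-C(1+A^2)\int_0^Tb_t\,dt\Big)\rho_0(B(z_0,r_0/2)).$$

*Proof.* Fix an integer $j\ge n+6$. Let $\psi=(1-|v-z|^2/r^2)_+$ and $\phi=\psi^j$. By (2.3), for small $\bar r$ we have $2(1-\psi)\le r^2|\nabla_\Gamma\psi|^2\le4$ and $r^2|\Delta_\Gamma\psi|\le C$ on $\{\psi>0\}$. With $\xi=|v-m|/r$, Young's inequality gives
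$$r^2\Delta_\Gamma\phi\ge2\psi^{j-2}-C\phi,\qquad \kappa|v-m||\nabla_\Gamma\phi|\le\xi^2\psi^{j-2}+C\phi,$$
$$|\partial_t\phi|\le2jAb\psi^{j-1}\le b\psi^{j-2}+j^2A^2b\,\phi.$$
Since $b\le\xi^2\le2b+8$ on $\{\psi>0\}$, we obtain
$$(\partial_t+L_m)\phi\ge-C\big(1+(1+A^2)b\big)\phi.$$
Now apply (2.1) and Gronwall's inequality. ∎

**Theorem 2.1.** *There is $\epsilon_0>0$ such that for $0<\epsilon\le\epsilon_0$, $\ell=\log(1/\epsilon)$, $z\in\Gamma$, $t\ge0$ and $T>0$,*
$$\rho_{t+T}(B(z,\epsilon))\ge e^{-C(T+\ell)}\rho_t(B(z,\epsilon/2)), \tag{2.4}$$
$$\rho_{t+T}(B(z,\epsilon))\ge e^{-C(T+\ell^2/T)}\,(\rho_t\otimes\rho_t)\{|v-v'|\ge\epsilon\}. \tag{2.5}$$

**Remark 2.1.** Since $\iint|v-v'|^2d\rho_td\rho_t=2S_t$, the last factor in (2.5) is at least $c\epsilon^2$ when $S_t\ge\epsilon^2$. In particular, a solution with non-Dirac datum has full support at all positive times. The proof uses no property of $t\mapsto m_t$ except that it is continuous and lies in the convex hull of $\Gamma$.

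*Proof.* We may take $t=0$. For (2.4), keep $z$ fixed and solve $\dot r=-br$ backward from $r_T=\epsilon$, holding $r$ constant once it reaches $\bar r$. Then $\int_0^Tb\le\ell+CT$, and Lemma 2.2 applies with $A=1$.

We prove (2.5) in three steps. Fix five points of $\Gamma$, and $c_0>0$ such that their mutual distances exceed $2c_0$.

• *Step 1:* Let $y_1,y_2\in\Gamma$ satisfy $|y_1-y_2|\ge\epsilon$ and $|y_i-z|\ge c_0$. We construct $C$-Lipschitz curves $\gamma_i:[0,1]\to\Gamma$ with $\gamma_i(0)=y_i$, $|\gamma_i(1)-z|\le\epsilon/2$ and
$$|\gamma_1(s)-\gamma_2(s')|\ge c\big(\epsilon+s(1-s)+s'(1-s')\big). \tag{2.6}$$
If $n=1$, follow the two non-overlapping arcs from $y_1$ and $y_2$ to $z$ at constant speed, and stop at arclength $\epsilon/2$ from $z$.

If $n\ge2$, any three points of $\Gamma$ lie in a chart diffeomorphic to $\mathbb R^n$. By compactness of $\Gamma^3$, finitely many such charts suffice, with the three points in the unit ball. These charts are uniformly bi-Lipschitz on the ball of radius $5$. We may therefore work in $\mathbb R^n$, with $z=0$ and $c\le|y_1|\le|y_2|\le2$.

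Let $\gamma_1$ be the segment from $y_1$ to $c'\epsilon y_1$, with $c'$ small. Let $\gamma_2$ go radially from $y_2$ to $2y_2$, then along a circle centered at $0$ to the ray $-\mathbb R_+y_1$, and then radially to $-c'\epsilon y_1$. Each piece takes time $1/3$. On the first piece,
$$|\gamma_1-\gamma_2|\ge|\gamma_2|-|\gamma_1|\ge|\gamma_1-y_1|+|\gamma_2-y_2|,$$
which also gives $2|\gamma_1-\gamma_2|\ge|y_1-y_2|$. On the second piece, $|\gamma_1-\gamma_2|\ge|y_2|$. On the third, $|\gamma_1-\gamma_2|=|\gamma_1|+|\gamma_2|$. This proves (2.6).

• *Step 2:* Let $r(s)=c_1(\epsilon+s(1-s))$, with $c_1\le\bar r/2$ so small that the two tubes $\bigcup_sB(\gamma_i(s),2r(s))$ are disjoint. For one index $i$, the point $m_t$ is outside the $i$-th tube on a set of times of measure at least $T/2$. At those times
$$b(t,s):=\big(|m_t-\gamma_i(s)|/r(s)-1\big)_+^2\ge1\quad\text{for all }s.$$
Put $\Lambda=\int_0^1ds/r(s)\le C\ell$ and consider
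$$\dot s=\frac{2\Lambda}T\,b(t,s)\,r(s).$$
Solve this forward from $s(0)=0$ and backward from $s(T)=1$, in each case until $s=1/2$. Each leg is complete when its integral of $b$ reaches $T/4$. Hence both legs are completed and they do not overlap. Between them keep $s=1/2$, where $r\ge c$ and $b\le C$. Thus $\int_0^Tb\le CT$, and Lemma 2.2 with $A=C\ell/T$ gives
$$\rho_T(B(z,\epsilon))\ge c\,e^{-C(T+\ell^2/T)}\min_{i=1,2}\rho_0(B(y_i,c_1\epsilon/2)). \tag{2.7}$$

• *Step 3:* Let $\Pi$ be the last factor in (2.5). Cover $\{|v-v'|\ge\epsilon\}\subset\Gamma^2$ by $C\epsilon^{-2n}$ products of balls of radius $c_1^2\epsilon/4$, centered at pairs in this set. For one pair $(y_1,y_2)$, both balls have mass at least $c\epsilon^{2n}\Pi$.

Two of the five fixed points, say $z_1$ and $z_2$, are at distance at least $c_0$ from $y_1$, $y_2$ and $z$. On $[0,T/2]$ apply (2.7), with $c_1\epsilon/2$ in place of $\epsilon$, from $(y_1,y_2)$ to each of $z_1,z_2$. On $[T/2,T]$ apply it from $(z_1,z_2)$ to $z$. Since $T+\ell^2/T\ge2\ell$, the factor $c\epsilon^{2n}$ is absorbed in the exponential. ∎

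## 3 Stability of consensus

Theorem 2.1 gives little information when the variance is very small. This section provides the estimates needed in that regime.

### 3.1 Evolution of the mean and the variance

**Lemma 3.1.** *Let $\bar P=\langle\rho_t,P\rangle$. Then $\operatorname{dist}(x,\Gamma)\le CS$, and*
$$P(v)(v-m)=v-x-\bar Pa+\mathcal R(v),\qquad\langle\rho_t,|\mathcal R|\rangle\le C(S+|a|^2), \tag{3.1}$$
$$\dot x=\kappa\bar Pa+O(S+|a|^2), \tag{3.2}$$
$$\dot S=2n|a|^2+2(n-\kappa)S+O\big(\langle\rho_t,|v-x|^3\rangle+\sqrt S\,|a|^2\big). \tag{3.3}$$

*Proof.* We have $\mathcal R=-(I-P(v))(v-x)-(P(v)-\bar P)a$. Averaging (2.3) and the Lipschitz bound for $P$ over $v'$ gives
$$|\mathcal R|\le C\big(|v-x|^2+S+|a|(|v-x|+\sqrt S)\big),$$
and hence (3.1). For (3.2) and (3.3), test (2.1) with $v$ and $|v-x|^2$, whose Laplacians are $\mathbf H$ and $2n+2\mathbf H\cdot(v-x)$. Then use $\langle\rho_t,|v-m|^2\rangle=S+|a|^2$ and $S^{3/2}\le\langle\rho_t,|v-x|^3\rangle$.

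Finally, let $\hat x\in\Gamma$ be nearest to $x$. Then $|x-\hat x|^2\le S$ and $x-\hat x=\langle\rho_t,(I-P(\hat x))(v-\hat x)\rangle$, which is $O(S)$ by (2.3). ∎

### 3.2 Contraction for weak noise

We correct the $p$-th moment by the solution of a Poisson equation. The correction removes the traps created by the local minima of the distance.

**Lemma 3.2.** *Let $0<p<\kappa+2-n$ and $z\in\Gamma$. There are $\delta,c,C>0$, depending also on $p$ and $z$, with the following property. Let $y:[s,t]\to\mathbb R^d$ and $h:[s,t]\to(0,\delta]$ be Lipschitz, with*
$$|y-z|\le\delta,\qquad|m-y|+\operatorname{dist}(y,\Gamma)+|\dot y|\le h,\qquad|\dot h|\le h.$$
*Then*
$$\langle\rho_t,|v-y_t|^p\rangle\le Ce^{-c(t-s)}\big(\langle\rho_s,|v-y_s|^p\rangle+h_s^p\big)+C\int_s^te^{-c(t-u)}h_u^p\,du.$$

*Proof.* Let $D=(|v-y|^2+h^2)^{1/2}$. By (2.3), $|(I-P(v))(v-y)|\le h+CD^2$. Therefore each of $|v-m|^2$, $|P(v)(v-y)|^2$ and $(v-m)\cdot P(v)(v-y)$ equals $D^2(1+O(h/D+D))$. Moreover $|\partial_tD|\le Ch$ and
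$$\Delta_\Gamma D^p=pD^{p-2}\big(n+(p-2)|P(v)(v-y)|^2/D^2+\mathbf H\cdot(v-y)\big).$$
It follows that
$$(\partial_t+L_m)D^p=p\big(n+p-2-\kappa+O(h/D+D)\big)D^p.$$
For a small fixed $r_1$, this is at most $-cD^p+Ch^p$ on $\{D\le4r_1\}$. Let $\Theta$ be smooth, concave and nondecreasing, equal to the identity on $[0,(3r_1)^p]$ and constant on $[(4r_1)^p,\infty)$. Then on all of $\Gamma$
$$(\partial_t+L_m)\Theta(D^p)\le-c\,\Theta'(D^p)D^p+Ch^p. \tag{3.4}$$

Modify $|v-z|^{-\kappa}$ and $-2|v-z|^{-\kappa-2}$ inside $B(z,r_1)$, to obtain a smooth positive function $f_1$ and a smooth function $f_2$ with zero integral over $\Gamma$. Since $\Gamma$ is connected, $\nabla_\Gamma\cdot(f_1\nabla_\Gamma g)=f_2$ has a smooth solution. After multiplying it by a cutoff and using (2.2), we have
$$g=0\ \text{ on }B(z,r_1),\qquad L_zg=-2\ \text{ outside }B(z,2r_1).$$
For small $\delta\le r_1/2$ we still have $L_mg\le-1$ outside $B(z,2r_1)$.

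Set $F=\Theta(D^p)+\beta g$. On the annulus between the two balls, $r_1/2\le D\le3r_1$, so for small $\beta>0$ the term $\beta L_mg$ is absorbed by (3.4). For such $\beta$,
$$cD^p\le F\le CD^p,\qquad(\partial_t+L_m)F\le-cF+Ch^p\quad\text{on }\Gamma.$$
Gronwall's inequality completes the proof. ∎

### 3.3 Expansion for strong noise

The next lemma is the key to (1.3). It gives a first-moment measure of spread that, for $\kappa\le n-1$ and up to quadratic errors, grows at least in proportion to $|m_t-x_t|$. Its form is borrowed from Huber's joint estimation of location and scale [12]. That a gain can survive at $\kappa=n-1$ was suggested by Latała's $L^1$ inequality for products of independent random variables [14].

**Lemma 3.3.** *Let $n\ge2$ and let $\rho_0$ be non-Dirac. There is a locally Lipschitz function $J_t$ with $0<J_t\le\sqrt{2S_t}$ such that, for almost every $t$,*
$$\dot J\ge(n-1-\kappa)J+c|a|-C(S+|a|^2).$$

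*Proof.* Write $[u]=(1+|u|^2)^{1/2}$ and $\beta=1/(36\sqrt n)$. For $\xi\in\mathbb R^d$ with $|\xi|\le\beta$, let
$$\Phi_\xi(u)=[u]-[u]^{1/2}+1-\xi\cdot u\ \ge\ [u]/4.$$
With $V$ of law $\rho_t$, define
$$J_t=\inf\Big\{h\,\mathbb E\,\Phi_\xi\Big(\frac{V-y}h\Big):\ y\in\mathbb R^d,\ h>0,\ |\xi|\le\beta\Big\}.$$
The choice $(y,h,\xi)=(x,\sqrt S,0)$ gives $J\le\sqrt{2S}$. Put
$$\chi(u)=[u]^{-1}-\tfrac12[u]^{-3/2},\qquad\text{so that}\quad \tfrac12[u]^{-1}\le\chi\le1.$$
Direct differentiation gives
$$\nabla\Phi_\xi=\chi u-\xi,\qquad\Phi_\xi-u\cdot\nabla\Phi_\xi=1+\chi-\tfrac12[u]^{1/2},$$
$$\operatorname{tr}(P\nabla^2\Phi_\xi)=n\chi-\big(\chi-\tfrac14[u]^{-3/2}\big)\frac{|Pu|^2}{[u]^2}\ge(n-1)\chi+\tfrac14[u]^{-3/2}. \tag{3.5}$$

• *Step 1:* The function being minimized is coercive and extends continuously to $h=0$. Its value at $h$ exceeds its value at $0$ by at most $2h-h^{1/2}\mathbb E|V-y|^{1/2}$. This is negative for small $h$, because $\rho_t$ is not a Dirac mass. Hence the infimum is attained at some $h>0$, and $J>0$.

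At a minimizer put $U=(V-y)/h$. Optimality in $y$, $h$ and $\xi$ gives, respectively,
$$\mathbb E\,\nabla\Phi_\xi(U)=0,\qquad\mathbb E\,U\cdot\nabla\Phi_\xi(U)=J/h,\qquad\xi\cdot\mathbb EU=\beta|\mathbb EU|. \tag{3.6}$$
The second identity says that $\mathbb E([U]^{1/2})=2+2\mathbb E\chi(U)$. With Jensen's inequality we get
$$2\le\mathbb E\big([U]^{1/2}\big)\le4,\qquad\mathbb E\big([U]^{-1}\big)\ge\tfrac1{16}. \tag{3.7}$$
In particular $8\sqrt h\ge\iint|v-v'|^{1/2}d\rho_td\rho_t$. Locally in time, the minimizers thus lie in a compact subset of $\{h>0\}$. It follows that $J$ is locally Lipschitz. Wherever it is differentiable, $\dot J$ can be computed with $(y,h,\xi)$ frozen at a minimizer.

• *Step 2:* We apply (2.1) to $h\Phi_\xi((v-y)/h)$. As $\nabla\Phi_\xi$ is bounded, the terms containing $\mathbf H$ and the remainder $\mathcal R$ of (3.1) are $O(S+|a|^2)$. By (3.6), constant vectors drop out of the drift term, which is therefore $-\kappa J+O(S+|a|^2)$. With $\mu=(m-y)/h$, inequality (3.5) yields
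$$\dot J\ge h\,\mathcal I-\kappa J-C(S+|a|^2),\qquad\mathcal I=\mathbb E\Big(|U-\mu|^2\big((n-1)\chi(U)+\tfrac14[U]^{-3/2}\big)\Big).$$
By (3.6) we have $\mathbb E(\chi U)=\xi$ and $\mathbb E(\chi|U|^2)=J/h+\beta|\mathbb EU|$. Hence
$$\mathbb E\big(|U-\mu|^2\chi\big)\ge J/h+\beta|\mathbb EU|-2\beta|\mu|+\tfrac12|\mu|^2\,\mathbb E\big([U]^{-1}\big).$$
From $|U-\mu|^2\ge\frac12([U]^2-1)-|\mu|^2$ and (3.7),
$$\mathbb E\big(|U-\mu|^2[U]^{-3/2}\big)\ge\tfrac12-|\mu|^2\,\mathbb E\big([U]^{-1}\big).$$
Combining these bounds and using (3.7) again,
$$\mathcal I\ge(n-1)\big(J/h+\beta|\mathbb EU|-2\beta|\mu|\big)+\tfrac{n-1}{64}|\mu|^2+\tfrac18.$$
The last two terms add up to at least $\sqrt{n-1}\,|\mu|/12\ge3(n-1)\beta|\mu|$. Since $h(|\mathbb EU|+|\mu|)=|x-y|+|m-y|\ge|a|$, we conclude that $h\mathcal I\ge(n-1)(J+\beta|a|)$. ∎

## 4 Global convergence

### 4.1 Global convergence for the consensus point

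In this subsection $\rho_0$ is non-Dirac and $\alpha$ is large. We first fix the relevant scales. Let
$$\tau=\log\alpha,\qquad R_t=|x_t-v^*|,\qquad Q_t=\rho_t\{|v-x_t|\ge2/\alpha\}\le\alpha^2S_t.$$
If $S_u\le\alpha^{-2}/2$, Chebyshev's inequality gives $(\rho_u\otimes\rho_u)\{|v-v'|\ge1/\alpha\}\ge Q_u/2$. Also $w\ge c$ on $B(v^*,1/\alpha)$. By (2.5) there is a constant $C_1$ such that, for these $u$,
$$Q_u\le\alpha^{C_1}\langle\rho_{u'},(w-1/\alpha)_+\rangle\qquad\text{whenever }\tau\le u'-u\le2\tau. \tag{4.1}$$

If $\kappa>n-1$, fix $1<p<\min\{2,\kappa+2-n\}$. Otherwise put $p=2$. Set
$$K=\frac{2(C_1+5)}{p-1},\qquad\eta=\alpha^{-K},\qquad\text{so that}\quad\sqrt\eta\le\eta^{(p-1)/2}=\alpha^{-C_1-5}.$$
By (2.5) with radius $\eta$ and Remark 2.1, there is $K_1\ge K$ such that $Z_t\ge\alpha^{-K_1}$ whenever $S_s\ge\eta^2$ and $\tau\le t-s\le3\tau$. Define
$$\epsilon=\vartheta\big((K_1+1)\tau/\alpha\big).$$
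Then $\epsilon\ge\tau/\alpha$, $\epsilon\to0$ as $\alpha\to\infty$, and Lemma 2.1 gives
$$S_s\ge\eta^2\quad\Longrightarrow\quad|m_t-v^*|\le\epsilon\ \text{ for }\tau\le t-s\le3\tau. \tag{4.2}$$

It remains to understand the intervals $I$ on which $S\le\eta^2$. There (3.3) gives $\dot S\ge|a|^2-CS$, and (3.2) gives $|\dot x|\le C(|a|+S)$. Hence
$$\int_I|a|^2\le C(1+|I|)\eta^2,\qquad\int_I|\dot x|\le C(1+|I|)\eta. \tag{4.3}$$
We call an interval *stray* if $S\le\eta^2$ and $R\ge2\epsilon$ on it. The next lemma shows that a collapsed population cannot drift away from the minimizer, however long the collapse lasts. It also shows that strong noise ends every collapse at a wrong point.

**Lemma 4.1.**

1. *If $[s,t]$ is stray and $R\le3\epsilon$ on it, then $R_t<R_s+\epsilon$.*
2. *If $\kappa\le n-1$, then $[0,\infty)$ is not stray. If $\kappa<n-1$ and $[0,t]$ is stray, then $t\le C\log(1/S_0)$.*

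*Proof.* We work on a stray interval $[s,t]$.

• *Step 1: Splitting the weight.* Write $w=w_1+w_2$ with $w_2=\min\{w,\eta\}$, and set
$$Z^1=\langle\rho,w_1\rangle,\qquad\bar w=w_2(x)\le\eta.$$
On $\Gamma$, the function $w_1$ vanishes outside $\overline{B(v^*,\epsilon)}$, and hence on $B(x,2/\alpha)$. The function $\log w_2$ is $C\alpha$-Lipschitz. Thus on $B(x,2/\alpha)$ we have $c\bar w\le w_2\le C\bar w$ and $|w_2-\bar w|\le C\alpha\bar w|v-x|$. In particular,
$$Z^1\le Q,\qquad c\bar w\le Z\le C\bar w+Q\le C\eta. \tag{4.4}$$
Since $Za=\langle\rho,(v-x)w_1\rangle+\langle\rho,(v-x)(w_2-\bar w)\rangle$, there is a point $z=z_u$ with
$$Za=Z^1(z-x)+O(\alpha\bar wS+\eta Q),\qquad|z-v^*|\le\epsilon. \tag{4.5}$$
We have $|z-x|\ge\epsilon\ge1/\alpha$. Together with (4.1), this gives
$$Z^1\le C\alpha\big(Z|a|+\alpha\bar wS+\eta Q\big),\qquad Q_u\le\alpha^{C_1}Z^1_{u'}\quad(\tau\le u'-u\le2\tau). \tag{4.6}$$

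• *Step 2: The case $\kappa\le n-1$.* Here $n\ge2$. Since $\langle\rho,|v-x|^3\rangle\le2S/\alpha+CQ$, equation (3.3) gives $\dot S\ge|a|^2+S-CQ$. Let
$$X=|a|+S,\qquad\nu=\min\{n-1-\kappa,\tfrac12\},\qquad G=J+C_2S,$$
with $C_2$ large. Then $S\le G\le C\sqrt S$, and Lemma 3.3 yields
$$\dot G\ge\nu G+cX-CQ. \tag{4.7}$$
By (4.4) and (4.6) we have $Z^1\le C\alpha^3\eta X$, and so $Q_u\le X_{u+\tau}/\alpha$ for $u\in[s,t-\tau]$.

Let $\nu'\in\{0,\nu\}$. Multiply (4.7) by $e^{-\nu'(u-s)}$ and integrate. The integral of $Q$ up to time $t-\tau$ is absorbed by that of $X$, because $e^{\nu'\tau}/\alpha\le\alpha^{-1/2}$. On the remaining part we use $Q\le\alpha^2S$. We obtain
$$G_s+c\int_s^te^{-\nu'(u-s)}X_u\,du\le Ce^{-\nu'(t-s)}\Big(\sqrt{S_t}+\alpha^3\int_{\max\{s,t-\tau\}}^tS_u\,du\Big)\le C\eta\,e^{-\nu'(t-s)}. \tag{4.8}$$
With $\nu'=0$ this gives $|x_t-x_s|\le C\eta<\epsilon$, which is assertion 1.

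If $[0,\infty)$ were stray, (4.8) would give $\int_0^\infty S<\infty$. The middle expression in (4.8) would then tend to $0$ along a sequence $t\to\infty$. Hence $G_0=0$, contradicting $S_0>0$. If $\nu>0$, the choice $\nu'=\nu$ gives $S_0\le e^{-\nu t}$. This proves assertion 2.

• *Step 3: The case $\kappa>n-1$; the tail carries little weight.* Let $t_1=t-3\alpha\tau$. By (4.3), $x$ moves by less than $\epsilon/2$ during any part of $[s,t]$ of length at most $3\alpha\tau$. We may therefore assume $t_1>s$, and it suffices to prove $R_{t_1}\le R_s+\epsilon/2$. Also by (4.3), $\bar w$ changes by at most a factor $2$ over a time $2\tau$.

Set $q=Q/\bar w\le e^{C\alpha}$. For $u\in[s,t-2\tau]$, (4.3) provides $u'\in[u+\tau,u+2\tau]$ with $|a_{u'}|\le C\eta$. By (4.4) and (4.6),
$$q_u\le C\alpha^{C_1+1}\eta\,(1+q_{u'})\le\tfrac14\sqrt\eta\,(1+q_{u'}).$$
For $u\le t_1$ this can be iterated $\lceil\alpha\rceil$ times, and it gives
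$$q_u\le\tfrac12\sqrt\eta+(e^C\sqrt\eta)^{\alpha}\le\sqrt\eta.$$
Thus $c\bar w\le Z\le C\bar w$ on $[s,t_1]$. On this interval put $f=Z^1/Z\le Cq$. Then (4.5) and (4.6) become
$$a=f\,(z-x)+O(\alpha S+\eta q),\qquad q_u\le C\alpha^{C_1}f_{u'}\quad(\tau\le u'-u\le2\tau). \tag{4.9}$$

• *Step 4: The pull towards $v^*$ dominates.* All integrals in this step are over $[s,t_1]$. Define
$$h_u=C_3\sup_{u'\in[s,t_1]}e^{-|u-u'|}(q_{u'}+\alpha S_{u'}).$$
For a large constant $C_3$, Lemma 3.1 and (4.9) give
$$|a|+\operatorname{dist}(x,\Gamma)+|\dot x|\le h\le C\sqrt\eta,\qquad|\dot h|\le h.$$
By (2.3), $|(I-\bar P)(v^*-x)|\le C(R^2+S)$. Since $2\epsilon\le R\le3\epsilon$,
$$\frac{x-v^*}R\cdot\bar P(z-x)\le-R+\epsilon+C(R^2+S)\le-\frac\epsilon2.$$
As $\kappa\epsilon/2\ge1/\alpha$, it follows from (3.2) and (4.9) that
$$\dot R\le-f/\alpha+C(\alpha S+\sqrt\eta\,h). \tag{4.10}$$

Cut $[s,t_1]$ into unit intervals $I$, the last one possibly shorter. Then $\int h\le C\sum_I\sup_I(q+\alpha S)$. By (4.9), $\sup_Iq$ is at most $C\alpha^{C_1}$ times the integral of $f$ over $I+\tau+1$. Since $\dot S\ge-CS$, $\sup_IS$ is at most $C$ times the integral of $S$ over $I+1$. The intervals whose translates leave $[s,t_1]$ contribute at most $C\tau\sqrt\eta$. Hence
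$$\int h\le C\alpha^{C_1}\int f+C\alpha\int S+1.$$
Now apply Lemma 3.2 at $v^*$ with $y=x$, and integrate in time. Since $cS\le\langle\rho,|v-x|^p\rangle\le\eta^p$,
$$\int S\le C\Big(\eta^{p/2}+\int h^p\Big)\le C\alpha^{-C_1-5}\Big(1+\int h\Big).$$
The last two inequalities imply $\int h\le C(1+\alpha^{C_1}\int f)$, and then
$$\int(\alpha S+\sqrt\eta\,h)\le C\alpha^{-4}\Big(1+\int f\Big).$$
Inserting this in (4.10) gives $R_{t_1}\le R_s+C\alpha^{-4}\le R_s+\epsilon/2$. ∎

We can now prove the first main result.

**Theorem 4.1.** *Under Assumption 2.1, there are $\alpha_0$, $C$ and numbers $\varepsilon_\alpha\to0$, depending only on $\Gamma,\mathcal E,\kappa$, such that for $\alpha\ge\alpha_0$ the solution of (1.2) satisfies*
$$|v_{\alpha,\mathcal E}(\rho_t)-v^*|\le\varepsilon_\alpha\qquad\text{for all }t\ge T \tag{4.11}$$
*in each of the following cases:*

1. *$\kappa>0$ is arbitrary, $\operatorname{Var}(\rho_0)\ge\alpha^{-2}$, and $T=\log\alpha$;*
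2. *$\kappa<n-1$, $\rho_0$ is any non-Dirac law, and $T=\log\alpha+C\log_+(1/\operatorname{Var}(\rho_0))$;*
3. *$\kappa=n-1$, $\rho_0$ is any non-Dirac law, and $T=T(\alpha,\rho_0)$ is some finite time.*

*If $c|v-v^*|^\theta\le\mathcal E(v)-\mathcal E(v^*)\le C|v-v^*|^\theta$ on $\Gamma$ near $v^*$, then $\varepsilon_\alpha=O\big((\log\alpha/\alpha)^{1/\theta}\big)$.*

*Proof.* Let $s_0$ be the first time at which $S\ge\eta^2$ or $R\le2\epsilon$. In case 1, $s_0=0$. In cases 2 and 3 the interval before $s_0$ is stray, so by Lemma 4.1 $s_0$ is finite, with the stated bound in case 2. We prove (4.11) for $t\ge s_0+\tau$. Put $u=t-\tau$.

If $S\ge\eta^2$ at some time in $[u-2\tau,u]$, then (4.2) gives $|m_t-v^*|\le\epsilon$. Otherwise we claim that there is $s'\le u$ with
$$R_{s'}\le2\epsilon,\qquad S\le\eta^2\text{ on }[s',u].$$
If $S<\eta^2$ on $[s_0,u]$, take $s'=s_0$. If not, let $s<u-2\tau$ be the last time before $u$ with $S_s\ge\eta^2$. By (4.3) there is $s'\in[s+\tau,s+2\tau]$ with $|a_{s'}|\le C\eta$, and (4.2) gives $R_{s'}\le2\epsilon$. This proves the claim.

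By Lemma 4.1, $R$ cannot cross from $2\epsilon$ to $3\epsilon$ during $[s',u]$. Hence $R_u\le3\epsilon$ and $\rho_u(B(v^*,4\epsilon))\ge1/2$. Now (2.4) gives $\rho_t(B(v^*,8\epsilon))\ge\alpha^{-C}$, so that $Z_t\ge\alpha^{-C}e^{-\alpha\Omega(8\epsilon)}$. Lemma 2.1 yields (4.11) with
$$\varepsilon_\alpha=\vartheta\big(\Omega(8\epsilon)+C\tau/\alpha\big),$$
where we take $C\ge K_1+1$ so that $\varepsilon_\alpha\ge\epsilon$.

Under the growth condition, $\theta\ge1$ because $\mathcal E$ is Lipschitz. Then $\vartheta(s)\le Cs^{1/\theta}$ and $\Omega(r)\le Cr^\theta$ near $0$, which gives the rate. ∎

### 4.2 Global convergence for the PDE (1.2)

**Theorem 4.2.** *Under Assumption 2.1, property (1.3) holds if and only if $n-2\le\kappa\le n-1$. More precisely:*

1. *If $\kappa>n-2$ and $0<p<\kappa+2-n$, every solution satisfying (4.11) obeys*
$$\int|v-v^*|^p\,d\rho_t\le C\big(e^{-c(t-T)}+\varepsilon_\alpha^p\big)\qquad\text{for all }t\ge T.$$
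2. *If $\kappa=n-2$, every solution satisfying (4.11) obeys $\limsup_{t\to\infty}W_1(\rho_t,\delta_{v^*})\le\varepsilon'_\alpha$, where $\varepsilon_\alpha'\to0$ does not depend on $\rho_0$.*
3. *If $\kappa<n-2$, then for every $\alpha>0$ there is a stationary solution with variance at least $c$.*
4. *If $\kappa>n-1$, let $\alpha>0$, $z\in\Gamma$ and $r>0$ be arbitrary. Every solution starting sufficiently $W_1$-close to $\delta_z$ converges exponentially to a Dirac mass located in $B(z,r)$.*

*Proof.* Inside the window, (1.3) follows from Theorem 4.1 and assertions 1 and 2. Outside it, (1.3) fails by assertions 3 and 4. We prove the four assertions in turn.

• *Step 1:* Apply Lemma 3.2 with $y=z=v^*$ and $h=\varepsilon_\alpha$. If $\varepsilon_\alpha>\delta$, the estimate is trivial.

• *Step 2:* Here $n\ge3$. By (2.2), $L_{v^*}$ is the Laplace–Beltrami operator of the connected manifold $\Gamma\setminus\{v^*\}$, with the induced metric multiplied by $|v-v^*|^{-2}$. Dilating about $v^*$ shows that the end of this manifold converges smoothly to the cylinder $\mathbb R\times\mathbb S^{n-1}$. The manifold is thus complete, with infinite volume, bounded curvature and positive injectivity radius.

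Let $\widetilde V$ solve the equation of $\overline V$ with $m_t$ replaced by $v^*$. Away from $v^*$ it is the diffusion generated by this Laplacian, and $v^*$ is absorbing. By (6.1) in the Appendix,
$$\varpi(s):=\sup_{v\in\Gamma}\mathbb E\big(|\widetilde V_s-v^*|\ \big|\ \widetilde V_0=v\big)\to0\qquad(s\to\infty).$$
For $t\ge T$, start $\widetilde V$ at $\overline V_t$ and drive both processes by the same Brownian motion. The coefficients are Lipschitz in $(v,m)$, so (4.11) and Gronwall's inequality give
$$W_1(\rho_{t+s},\delta_{v^*})\le\varpi(s)+Ce^{Cs}\varepsilon_\alpha.$$
Let $\varepsilon'_\alpha$ be the infimum of the right-hand side over $s$.

• *Step 3:* Since $\kappa+1<n$, the Riesz potential
$$m\mapsto\int_\Gamma w(v)|v-m|^{-\kappa}dv$$
is $C^1$ on $\mathbb R^d$. It is positive and vanishes at infinity, so it has a maximum point $m$. There
$$\int_\Gamma(v-m)\,w(v)\,|v-m|^{-\kappa-2}dv=0.$$
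Since $\kappa+2<n$, the measure $|v-m|^{-\kappa-2}dv$ can be normalized to a probability measure $\pi$. The last identity says that $v_{\alpha,\mathcal E}(\pi)=m$.

By (2.2), $\langle\pi,L_m\phi\rangle=0$ for smooth $\phi$. Indeed, if $m\in\Gamma$, the boundary term on a sphere of radius $s$ around $m$ is $O(s^{n-1-\kappa})$. So $\pi$ is stationary. As $m$ lies in the convex hull of $\Gamma$, the density of $\pi$ is at most $C|v-m|^{-\kappa-2}$. Every ball of radius $s$ therefore has mass at most $Cs^{n-\kappa-2}$, and $\operatorname{Var}(\pi)\ge c$.

• *Step 4:* Fix $1<p<\min\{2,\kappa+2-n\}$ and let $Y_t=\langle\rho_t,|v-x_t|^p\rangle$. From $Za=\langle\rho,(v-x)(w-w(x))\rangle$ we get $|a|\le C_\alpha S$, where $C_\alpha$ may depend on $\alpha$. By Lemma 3.1, after enlarging $C_\alpha$,
$$|a|+\operatorname{dist}(x,\Gamma)+|\dot x|\le C_\alpha Y.$$
Let $h_t=h_0e^{-\nu t}$, where $\nu=\min\{1,c/(2p)\}$ and $c$ is the rate in Lemma 3.2. Suppose that $|x_0-z|\le h_0$ and $Y_0\le h_0^p$, with $h_0$ small.

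As long as $C_\alpha Y\le h$, we have $|x_t-z|\le(1+1/\nu)h_0$, and Lemma 3.2 with $y=x$ gives $Y_t\le Ch_t^p$. Since $p>1$, this improves the assumed bound to $C_\alpha Y\le h/2$. By continuity the bound holds for all times. Thus $|\dot x|$ and $Y$ decay exponentially, and the limit lies within $(1+1/\nu)h_0$ of $z$. ∎

**Remark 4.1.** For a fixed non-Dirac $\rho_0$ and any $\kappa\ge n-2$, Theorems 4.1 and 4.2 give
$$\lim_{\alpha\to\infty}\limsup_{t\to\infty}W_1(\rho_t,\delta_{v^*})=0.$$
What is lost for $\kappa>n-1$ is only the uniformity in $\rho_0$. On a closed surface in $\mathbb R^3$, such as the torus simulated in Ref. [5], this convergence holds for all $\lambda,\sigma>0$. It is uniform exactly when $2\lambda\le\sigma^2$.

### 4.3 Global convergence for the interacting particle system (1.1)

Theorem 2.1 and Lemma 3.2 do not use the formula for the consensus point. They can therefore be applied to the empirical measure directly, without a mean-field estimate.

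**Theorem 4.3.** *Let Assumption 2.1 hold and let $A_0\ge1$. There are $\delta_0,C>0$, depending also on $A_0$, with the following property. Let $0<\delta\le\delta_0$, $\ell=\log(1/\delta)$ and $\alpha\ge1/\delta$. Start (1.1) from any configuration with $\operatorname{Var}(\rho^N_0)\ge\delta^2$. Then, with probability at least $1-\delta^{-C}/N$,*
$$|m^N_t-v^*|\le\vartheta(C\delta\ell)\qquad\text{for all }t\in[\ell,A_0\ell].$$
*If moreover $0<p<\kappa+2-n$ is fixed, then with the same probability bound and for the same times,*
$$\frac1N\sum_{i=1}^N|V^i_t-v^*|^p\le C\big(e^{-c(t-\ell)}+\vartheta(C\delta\ell)^p\big),$$
*where $c$ does not depend on $A_0$.*

*Proof.* By Itô's formula, $\rho^N$ satisfies the integrated form of (2.1) up to the martingale
$$M_t(\phi)=\frac{\sqrt2}N\sum_{i=1}^N\int_0^t|V^i_u-m^N_u|\,\nabla_\Gamma\phi(V^i_u)\cdot dB^i_u.$$
Let $k=n+3$, so that $H^k(\Gamma)\subset C^2(\Gamma)$, and let $\zeta=\sup_{t\le A_0\ell}\|M_t\|_{H^{-k}}$. Summing Doob's inequality over an orthonormal basis of $H^k$ gives $\mathbb E\zeta^2\le C\ell/N$.

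The path $\rho^N_t-M_t$ is absolutely continuous in $H^{-k}$. For every Lipschitz path $\Psi_u$ in $H^k$, the product rule therefore gives
$$\Big|\langle\rho^N_t,\Psi_t\rangle-\langle\rho^N_s,\Psi_s\rangle-\int_s^t\langle\rho^N_u,(\partial_u+L_{m^N_u})\Psi_u\rangle du\Big|\le\zeta\Big(\|\Psi_s\|_{H^k}+\|\Psi_t\|_{H^k}+\int_s^t\|\partial_u\Psi_u\|_{H^k}du\Big). \tag{4.12}$$
This holds pathwise, so $\Psi$ need not be adapted.

In the proof of (2.5) with $\epsilon=\delta$, all radii are at least $c\delta$, and the centers and radii have total variation at most $C$. Take for $\Psi$ the bump of Lemma 2.2 times its integrating factor, which is monotone and can be normalized to lie in $(0,1]$. Since $j\ge k+2$, the right-hand side of (4.12) is at most $C\zeta\delta^{-k-1}$. That proof and Remark 2.1 now give
$$\rho^N_t(B(v^*,\delta))\ge2\delta^{C_4}-C\zeta\delta^{-k-1}\qquad(\ell\le t\le A_0\ell).$$
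Choose $C_5$ large. By Markov's inequality, $\zeta\le\delta^{C_5}$ with probability at least $1-\delta^{-C}/N$. On this event $\langle\rho^N_t,w\rangle\ge\delta^{C_4}e^{-C\alpha\delta}$, and Lemma 2.1 gives the first assertion.

For the second, take $\Psi_u=e^{-c(t-u)}F$, with $F$ from the proof of Lemma 3.2, $y=z=v^*$ and $h=\vartheta(C\delta\ell)\ge\delta$. The error in (4.12) is at most $C\zeta\delta^{-k}$, which is at most $h^p$ when $C_5$ is large enough. ∎

**Remark 4.2.** The exponent $C$ depends on $\Gamma$, and in particular on its dimension. Theorem 4.3 removes the dependence of the number of particles on $\alpha$, but it makes no claim about the curse of dimensionality.

## 5 Conclusions

We proved global convergence of the consensus dynamics of Ref. [5] on all closed connected submanifolds, for all large times and without preparation of the initial law. We also found the exact range (1.4) of parameters in which one value of $\alpha$ serves all non-Dirac initial laws. This range depends on the problem only through the dimension of $\Gamma$.

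Uniqueness of the minimizer cannot simply be dropped: for an even cost and an even initial law on the sphere, the consensus point stays at the origin. Two questions remain open. We have not shown that $\rho_t$ has a limit at fixed $\alpha$ for general data. Nor have we extended (1.3) to finitely many particles, for which Theorem 4.3 covers logarithmic time intervals only.

## 6 Appendix

**Theorem 6.1** (Heat kernel bound [3, 15]). *Let $M$ be a complete Riemannian manifold with bounded sectional curvature and positive injectivity radius. Then its heat kernel satisfies $\sup_{x\in M}p_t(x,x)<\infty$ for every $t>0$.*

Suppose in addition that $M$ is connected and has infinite volume. An $L^2$ function in the kernel of the Laplacian has zero gradient, so it vanishes. By the spectral theorem, $e^{t\Delta}f\to0$ in $L^2$ for every $f\in L^2$. For every compact set $E\subset M$, the Cauchy–Schwarz inequality then gives
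$$\|e^{t\Delta}\mathbf 1_E\|_\infty\le\sup_xp_2(x,x)^{1/2}\,\|e^{(t-1)\Delta}\mathbf 1_E\|_2\to0\qquad(t\to\infty). \tag{6.1}$$
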